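# The Optimal Balance of Communication, Memory, and Computation in Distributed Non-Convex Optimization of Deep Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid-order distributed SGD replaces most gradients by directional derivatives, on the premise that the workers lack the memory for backpropagation. We determine when this premise is right and what the best algorithm is. Consider $m$ workers, each able to store about $s$ hidden states of an $n$-layer model with $d$ parameters. Let $N$ be the number of iterations SGD needs to reach an $\epsilon$-stationary point, and let the workers exchange $O(kN)$ states in total. We prove that the optimal number of layer evaluations is
$$\Theta\big(Nn\min\{d,\rho\}\big),\qquad \rho=\min\Big\{r:\ \tbinom{ms+r}{r}\ge n\ \text{ and }\ k\tbinom{s+r}{r}\ge n\Big\}.$$
The lower bound covers arbitrary randomized algorithms with arbitrary encodings of memory and messages, for $d$ above an explicit threshold. For wide models, the two bounds match up to constant factors and a few states of memory. Thus zeroth-order steps are optimal exactly when $d\lesssim\rho$, checkpointed backpropagation is optimal otherwise, and no hybrid improves on the better of the two. For sufficiently wide models, the lower bound survives, with a mild loss in $d$, even if each evaluation returns all derivatives of the layer.

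## 1. Introduction

For an $L$-smooth objective with initial gap $\Delta$ and gradient variance $\sigma^2$, stochastic gradient descent (SGD) reaches an $\epsilon$-stationary point after $N\asymp L\Delta(\epsilon^2+\sigma^2)/\epsilon^4$ stochastic gradients. This count is optimal (Arjevani et al., 2023), but it does not say what a gradient costs.

Omidvar, Maddah-Ali and Mahdavi (2020) charge $d$ function evaluations for a gradient. Their reason, following Nesterov and Spokoiny (2017), is that fast differentiation stores more intermediate results than a small worker can hold. They accordingly mix rare gradient steps with frequent zeroth-order steps. We ask what the best algorithm is when memory is part of the model, so that the price of a gradient is derived rather than assumed. Three resources interact.

**1- Computation load:** Backpropagation through $n$ layers takes $O(n)$ layer evaluations and stores $n$ states. A directional derivative needs only $O(1)$ states, but returns one number. Checkpointing, lossy compression and randomized estimators lie between these extremes.

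**2- Communication overhead:** Workers can hold intermediate states for each other, so communication can replace memory and recomputation.

**3- Convergence rate:** An optimizer does not need exact gradients. It could use biased ones, average crude estimates over many samples, or reuse work across iterations. A lower bound for one exact gradient would therefore not settle the question.

### 1.1 Main Contributions

- We prove a lower bound in which the accuracy, noise, depth and memory costs multiply, for every number of workers and every communication budget (Theorem 2). A combination of classical methods attains it (Theorem 1).
- We show that the lower bound persists when a call returns complete local information about a layer.
- The main new tool is an *order inequality* for adaptive queries to a product of random rotations (Lemma 5). An algorithm must visit a constant fraction of the layers in backward order, or else it learns no more than directional derivatives would tell it.

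**Table 1.** Cost of reaching an $\epsilon$-stationary point, with memory and communication measured in hidden states. Here $\rho_1$ is the value of $\rho$ for $k=1$.

| Method | Layer calls | Memory per worker | Communication |
|---|---|---|---|
| SGD with backpropagation | $O(Nn)$ | $n+O(1)$ | $0$ |
| SGD with local checkpointing | $O(Nn\rho_1)$ | $s+O(1)$ | $0$ |
| SGD with directional derivatives | $O(Nnd)$ | $O(1)$ | $0$ |
| Algorithm 1 | $O(Nn\min\{d,\rho\})$ | $s+O(1)$ | $3(k-1)N$ |
| **Any algorithm** | $\Omega(Nn\min\{d,\rho\})$ | $s-O(1)$ | $3kN$ |

## 2. Related Work

Griewank (1992) introduced binomial checkpointing, which is optimal among schedules that store and recompute whole states (Griewank and Walther, 2000). Aupy et al. (2016) treat two storage levels. These optimality results do not cover forward gradients (Baydin et al., 2022), zeroth-order training (Malladi et al., 2023), or sketched backpropagation (Ahmed and Oyallon, 2026).

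Lower bounds for walking a list or a hash chain backward are due to Ben-Amram and Petersen (2006) and Coppersmith and Jakobsson (2002). There the backward walk is the task, whereas we must prove that an optimizer is forced to perform it. Our use of random keys follows the pebbling reductions of Dwork, Naor and Wee (2005). Cutting a run into periods of bounded communication follows Hong and Kung (1981).

Optimization lower bounds usually treat the whole loss as one black box (Carmon et al., 2020; Arjevani et al., 2023; Tyurin, 2025). Colin et al. (2019) use layer oracles, but with unlimited memory and free communication. Zhang et al. (2026) and Xia and Yuan (2026) prove bounds of order $d\epsilon^{-4}$ when derivatives are unavailable. Here derivatives are available, and the factor $d$ arises from memory alone. Our objective adapts the chain of Carmon et al. and the smooth indicators of Arjevani et al. Gating each stage by a separate hidden direction also appears in Xia and Yuan.

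Conditioning on matrix-vector products is standard (Braverman et al., 2020). Lemma 6 draws on pointer chasing (Nisan and Wigderson, 1993) and on the second-moment approach to the Gap-Hamming problem (Vidick, 2012). We know of no published lower bound for non-convex stochastic optimization that accounts for the memory needed to differentiate.

## 3. Memory-Limited Distributed Stochastic Optimization

### 3.1 Problem Definition

The objective is $f(x)=\mathbb E_\zeta F(x,\zeta)$ on $\mathbb R^d$. The loss is computed by $n$ smooth layers:
$$h_0=0,\qquad h_t=g_t(h_{t-1},x,\zeta)\in\mathbb R^w,\qquad F(x,\zeta)=\text{the first coordinate of }h_n .$$

A *call* names a layer $t$, a sample $\zeta$, and any real point $(h,x)$. We consider two oracles.

- The *product oracle* returns $g_t(h,x,\zeta)$, one Jacobian-vector product, and one vector-Jacobian product. The caller chooses the vectors, and the Jacobian is taken in $(h,x)$.
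- The *local oracle* returns the germ of $g_t(\cdot,\cdot,\zeta)$ at $(h,x)$, and hence all its derivatives there.

Each of the $m$ workers has an $S$-bit memory, initially zero. All workers have free access to a shared read-only random tape. A worker's memory determines its next action: make a call, send a bit to a named worker, wait for a bit from a named worker, or output a point and end the run.

The new memory is an arbitrary measurable function of the old memory and the answer or bit received. A bit passes when both parties are ready, and a fixed priority rule orders the enabled actions. There is no clock, so silence carries no information.

An algorithm with budget $Q$ makes at most $Q$ calls in total. Every worker may use and reuse any of $Q$ independent samples. The algorithm *succeeds* if its output satisfies $\|\nabla f(x)\|\le\epsilon$.

### 3.2 The Proposed Algorithm

We first recall binomial reversal. Suppose $h_a$ is held and $s'$ further slots are free. For $\ell\le\binom{s'+r}{r}$, the routine $\mathrm{Rev}(a,\ell,s',r)$ presents $h_{a+\ell-1},\dots,h_a$ in this order.

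If $\ell=1$, it presents $h_a$. Otherwise it sets $\ell_1=\min\{\ell-1,\binom{s'+r-1}{r-1}\}$ and computes $h_{a+\ell_1}$ in a free slot. It then runs $\mathrm{Rev}(a+\ell_1,\ell-\ell_1,s'-1,r)$, frees the slot, and runs $\mathrm{Rev}(a,\ell_1,s',r-1)$. By Pascal's rule and induction, it fills a slot $\ell-1$ times and evaluates each layer at most $r$ times.

**Algorithm 1.** Worker 1 starts at $x=0$ and repeats the following $N$ times, with a fresh sample each time.

1. If $d\le\rho$, compute $G=\nabla F(x,\zeta)$ from $d$ directional derivatives in forward mode.
2. Otherwise, cut the layers into segments of length $\binom{s+\rho}{\rho}$. Apply Rev to the starting states of the segments, using the $(m-1)s$ slots of the other workers as storage. As each starting state is presented, backpropagate through its segment by applying Rev with $s$ local slots. Call the result $G$.
3. Set $x\leftarrow x-\alpha G$.

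The output is an iterate whose index is drawn uniformly in advance.

### 3.3 Discussion on the Proposed Algorithm

The ingredients of Algorithm 1 are classical, and our claim is that they cannot be improved. Step 1 is the analogue of a zeroth-order step, since a finite difference approximates a directional derivative at the same order of cost. The model also contains hybrid-order SGD, model averaging, pipelining, and compression of activations or gradients. The lower bound applies to all of them.

## 4. Complexity Analysis

### 4.1 Assumptions and Definitions

**Assumption 1 (Bounded variance).** For all $x$, we have $\mathbb E\nabla F(x,\zeta)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2 (Smoothness and bounded gap).** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

To convert states into bits, let $\mathbb G=\{2^{-b/2}i: i\in\mathbb Z,\ -2^{b-1}\le i<2^{b-1}\}$. A state then occupies $wb$ bits.

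**Assumption 3 (Adequate precision).** For $\|x\|\le2^{b/8}$, both backpropagation and coordinatewise forward mode return $\nabla F(x,\zeta)$ with mean squared error at most $\epsilon^2/400$ when all stored numbers are rounded to the nearest point of $\mathbb G$.

An instance satisfying all three assumptions is *admissible*. Define
$$N=\Big\lceil 2\cdot10^4\,\frac{L\Delta(\epsilon^2+\sigma^2)}{\epsilon^4}\Big\rceil,\qquad \rho=\min\Big\{r\in\mathbb N:\ \tbinom{ms+r}{r}\ge n,\ \ k\tbinom{s+r}{r}\ge n\Big\},$$
and $\Gamma=n+w+m+\Delta+\sigma+L+L^{-1}+\epsilon+\epsilon^{-1}$. The letters $c,C$, with or without subscripts, denote positive absolute constants. Throughout, $s$ and $k$ are integers, $C_0$ is sufficiently large, and
$$n\ge8,\quad 2\le s\le n,\quad 1\le k\le n,\quad w\ge2d,\quad L\Delta\ge C_0\epsilon^2,\quad b\ge C_0\log\Gamma .$$

### 4.2 Main Results

The proofs are in the appendices.

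**Theorem 1 (Upper bound).** With $\alpha=\epsilon^2/(200L(\epsilon^2+\sigma^2))$, Algorithm 1 succeeds with probability at least $0.9$ on every admissible instance. It uses at most $(s+2)wb+(2d+1)b$ bits per worker, communicates at most $3(k-1)Nwb$ bits, and makes at most $3Nn\min\{d,\rho\}$ calls to the product oracle.

**Theorem 2 (Lower bound).** Let $d\ge C_0(L\Delta/\epsilon^2)\log(ndN)$. Consider any algorithm that communicates at most $3kNwb$ bits and succeeds with probability at least $2/3$ on every admissible instance.

(a) If it uses the product oracle and $S\le(s-1)(w-d)b$, then
$$Q\ge c_0\,Nn\min\{d,\rho\}.$$

(b) If it uses the local oracle, $S\le(s-2)wb$, and $w\ge b(ndN)^{C_0}$, then
$$Q\ge c_0\,Nn\min\{d/(s^2b),\rho\}.$$

**Remark 1 (The price of a gradient).** A stochastic gradient is worth $\Theta(\min\{d,\rho\})$ function evaluations. For one worker and fixed $s$, we have $\rho\asymp n^{1/s}$. Charging $d$ evaluations is therefore justified only for very deep models.

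**Remark 2 (Dependence on communication).** A method that exchanges $O(1)$ parameter-sized vectors per SGD iteration has $k=O(1)$. Its overhead is then that of a single worker, however large $m$ is. For fixed $s$ and $m\ge n$, we have $\rho\asymp(n/k)^{1/s}$. Keeping $\rho$ bounded requires pooled memory $ms\ge n^{\Omega(1)}$, whatever the communication budget.

**Remark 3 (Tightness and scope).** For $w\gg sd$, the memory budgets in Theorems 1 and 2(a) differ by about three states. For constant $s$, this slack affects the exponent of $n$. Part (b) is tight when $d\ge s^2b\rho$. Some loss in $d$ is unavoidable there, because one local call can advance $s$ tangent vectors. The theorems concern total work on worst-case black-box layers. They make no claim about wall-clock time or a particular architecture.

## 5. Conclusion

We determined how memory and communication set the computational cost of non-convex stochastic optimization of deep models. The better of forward differentiation and distributed checkpointing is optimal, and neither hybrid estimators nor averaging over samples reduces the overhead. Removing the condition on $d$, and closing the gap in Theorem 2(b) for small $d$, remain open.

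## Appendix A. Construction of the Hard Models

The objective has $T$ stages. Passing stage $j$ requires locating a hidden vector $a_j$. Each sample contains a noisy copy of $a_j$, placed behind a product of random rotations. Each rotation responds only to a key produced by the previous layer.

**The objective.** Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\psi_i(u)=\psi(u-i)$ and $\Phi(u)=1/(1+e^{-u})$. Let $\pi_R$ be a smooth radial map that is the identity on the ball of radius $R$, with norm at most $R+1$, Jacobian norm at most $1$, and second derivative at most $C$.

Set $\nu=\lfloor d/(2T)\rfloor$ and $p=d-T\nu\ge d/2$. Write $x=(x_1,\dots,x_T,y)$ with $x_j\in\mathbb R^\nu$ and $y\in\mathbb R^p$. Given unit vectors $u_j$, put $\theta_0=6$, $\theta_j=\langle u_j,\pi_{R_0}(x_j)\rangle$, and
$$\Theta_j=1-\psi\Big(\sum_{i\ge j}\psi_1(\theta_i)\Big),\qquad \omega_j=\psi_5(\theta_{j-1})\Theta_j,\qquad \tilde\omega_j=\psi_4(\theta_{j-1})\Big[1-\psi\Big(\sum_{i\ge j}\psi_2(\theta_i)\Big)\Big].$$
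The support of $\tilde\omega_j$ lies in $\{\theta_{j-1}\ge4,\ \theta_i\le3\text{ for all }i\ge j\}$, so these supports are disjoint. Moreover, $\tilde\omega_j=1$ wherever $\omega_j\ne0$.

Given $a_j\in\mathbb R^p$, let $\chi_j(y)=1-\psi(4\|y-a_j\|-1)$, and define
$$f(x)=\frac\eta2\sum_j\|x_j\|^2+\frac12\|y\|^2-\Psi(\theta,y),$$
$$\Psi=\sum_{j=1}^T\psi_5(\theta_{j-1})\Big[(1-\Theta_j)\big(\Phi(\theta_j)+20\big)+\Theta_j\big(\Phi(\theta_j)\chi_j(y)+10+\langle a_j,\pi_4(y)\rangle\big)\Big].$$
Here $\eta=\Phi'(6)/192$, and the constant $R_0$ is fixed in Lemma 1. Define $F_0$ by $f=F_0-\sum_j\omega_j\langle a_j,\pi_4(y)\rangle$.

**The layers.** Let $D=p$ for Theorem 2(a), and $D=\lfloor w/s\rfloor-1$ for Theorem 2(b). In both cases $\kappa=(w-D-1)b$ satisfies
$$\kappa\ge wb/2,\qquad S\le(s-1)\kappa.\tag{1}$$
Let $J:\mathbb R^p\to\mathbb R^D$ be the coordinate embedding. Draw the $u_j$ uniformly and $v_j\sim\mathcal N(0,I_p/p)$, all independently. Fix a noise level $B\ge1$.

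A sample contains one independent *chain* for each $j$. A chain consists of independent

- uniform *keys* $z^j_1,\dots,z^j_{n-1}\in\mathbb G^{w-D}$,
- Haar rotations $U^j_2,\dots,U^j_{n-1}\in SO(D)$, and
- noise $\tilde\xi_j\sim\mathcal N(0,I_D/p)$.

Put
$$M_j=U^j_{n-1}\cdots U^j_2,\qquad \xi_j=J^\top\tilde\xi_j,\qquad Y_j=v_j+\sqrt B\,\xi_j,\qquad o_j=M_j(Jv_j+\sqrt B\,\tilde\xi_j).$$
Let $\gamma$ be a smooth bump that equals $1$ near $0$ and is supported in the ball of radius $2^{-b/2}/3$. For $h=(z,h')\in\mathbb R^{w-D}\times\mathbb R^D$, define
$$g_1=\sum_j\big(\tilde\omega_jz^j_1,\ \omega_jJ\pi_4(y)\big),\qquad g_t=\sum_j\tilde\omega_j\,\gamma(z-z^j_{t-1})\,\big(z^j_t,\ U^j_th'\big)\quad(1<t<n),$$
$$g_n=\Big(F_0(x)-\sum_j\tilde\omega_j\,\gamma(z-z^j_{n-1})\langle o_j,h'\rangle,\ 0,\dots,0\Big).$$
Composing the layers gives $F=F_0-\sum_j\omega_j\langle Y_j,\pi_4(y)\rangle$.

In the *noisy case* we take $a_j=v_j$, so that $\mathbb EF=f$. In the *noiseless case* we take $B=1$, freeze one sample as part of the instance, and take $a_j=Y_j$, so that $F=f$.

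The instance is *regular* if $\|a_j\|\le2$, $\|v_j\|\le1.1$ and $\langle a_j,v_j\rangle\ge0.8$ for all $j$. In the noiseless case we also require $\|o_j\|\le2^{b/4}$.

## Appendix B. Proofs

### B.1 Preliminary Definitions

**Definition 1.** A call at layer $t$ and point $((z,h'),x)$ is *valid* for chain $j$ of its sample if $x\in\operatorname{supp}\tilde\omega_j$ and either $t=1$ or $\|z-z^j_{t-1}\|\le2^{-b/2}/3$. A call is valid for at most one chain. A chain is *reversed* if the layers of its valid calls contain a strictly decreasing subsequence of length at least $n/2$.

**Definition 2.** In a word over $\{1,\dots,n\}$, let $\tau(t)$ be the first position of $t$. Put $\tau(t)=\infty$ if $t$ is absent or $t=0$. A *descent* is a letter $t$ with $\tau(t)<\tau(t-1)$.

We use three standard inequalities.

**(F1)** If $\mu_0=\mathcal N(0,I_p/p)$, then $\mathrm{KL}(\mu\|\mu_0)\le\frac1{2p}\mathbb E_\mu\|\nabla\log(d\mu/d\mu_0)\|^2$ (Gross, 1975).

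**(F2)** For $D\ge3$, any $V\sim\mu$ on $SO(D)$ can be coupled with a Haar rotation $V^0$ so that $\mathbb E\|V-V^0\|_F^2\le C\,\mathrm{KL}(\mu\|\mathrm{Haar})/D$. This follows from the log-Sobolev inequality on $SO(D)$ (Meckes, 2019, Chapter 5) and Otto and Villani (2000).

**(F3)** If an event has probability at most $\beta<1$ under the product of the laws of $v$ and $Z$, then its probability under the joint law is at most $(I(v;Z)+\log2)/\log(1/\beta)$. This is Fano's inequality.

### B.2 Preliminary Lemmas

**Lemma 1.** There are absolute constants $R_0,L_0,\epsilon_0$ such that every regular instance has the following properties. The function $f$ is $L_0$-smooth, $f(0)-\inf f\le21T$, and the gradient variance is at most $CB$. Also, $\|\nabla f(x)\|\ge\epsilon_0$ whenever $\theta_T(x)<6$.

*Proof.* Since $\psi\ge0$, we have $\psi'^2\le2\|\psi''\|_\infty\psi$. Hence $\sum_{i\ge j}\psi_1(\theta_i)$ has bounded gradient wherever it is at most $1$, and $\Theta_j$ has bounded gradient and Hessian.

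Now $\Psi$ equals $\sum_j\psi_5(\theta_{j-1})(\Phi(\theta_j)+20)$, whose Hessian is tridiagonal with bounded entries, plus terms with disjoint supports and bounded first and second derivatives. Thus $\|\nabla^2\Psi\|\le C$ and $|\partial_{\theta_j}\Psi|\le C_1$. Take $R_0=(1+C_1)/\eta$. Smoothness follows because the $\theta_j$ depend on separate blocks.

As $|\langle a_j,\pi_4(y)\rangle|\le10$, we have $0\le\Psi\le21T$, which bounds the gap. Near any point, $F-f$ has at most one term, namely $\omega_j\langle a_j-Y_j,\pi_4(y)\rangle$. This bounds the variance.

For the last claim, let $j$ be the first index with $\theta_j<6$. Every summand of $\Psi$ is nondecreasing in every $\theta_i$, so
$$\partial_{\theta_j}\Psi\ge\Phi'(\theta_j)(1-\Theta_j+\Theta_j\chi_j)\ge0 .$$

*Case 1: $1-\Theta_j+\Theta_j\chi_j\ge1/16$.* If $\|x_j\|\ge R_0$, then $\|\nabla_{x_j}f\|\ge\eta R_0-C_1=1$. Otherwise $\langle u_j,\nabla_{x_j}f\rangle=\eta\theta_j-\partial_{\theta_j}\Psi$. This is at most $-6\eta$, both when $\theta_j\le-6$ and when $|\theta_j|<6$.

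*Case 2: otherwise.* Then $\omega_j=\Theta_j>15/16$ and $\|y-a_j\|>1/4$, and only the $j$-th summand depends on $y$. If $\|y\|\ge4$, then $\nabla\chi_j=0$ and $\|\nabla_yf\|\ge2$. If $\|y\|<4$, then since $\chi_j$ decreases radially, the component of $\nabla_yf$ along $y-a_j$ is at least $\|y-a_j\|-(1-\Theta_j)\|a_j\|\ge1/8$.

We may therefore take $\epsilon_0=6\eta$. ∎

We now rescale. Replace $x$ by $x/\mu$ in every layer and multiply $g_n$ by $L\mu^2/L_0$, where $\mu=2L_0\epsilon/(L\epsilon_0)$. Take $T=\lfloor c_1L\Delta/\epsilon^2\rfloor$. Use the noisy case with $B=c_2\sigma^2/\epsilon^2$ if this is at least $1$, and the noiseless case otherwise. In both cases $N\le CTB$.

**Lemma 2.** For small $c_1,c_2$, the instance is regular with probability at least $0.99$. Every rescaled regular instance is admissible, and success on it requires $\theta_T\ge6$.

*Proof.* The probability bound is Gaussian concentration. Lemma 1 gives everything else except Assumption 3, which we check in two cases.

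Suppose all $\omega_j(x)$ vanish. They are nonnegative, so their gradients vanish too. In the rounded computation, $h'$, its tangent, and the cotangent of $z$ are then exactly zero at every layer below $n$. Both modes return the rounded value of $\nabla F_0$.

Suppose $\omega_j(x)\ne0$. Then the keys are stored exactly, and $\tilde\omega_j$ and the bumps are locally constant. Each derivative pass consists of $O(n)$ roundings separated by isometries, with one linear map at each end. If $\|o_j\|\le2^{b/4}$, nothing overflows and the error is at most $\Gamma^C2^{-b/4}$. Otherwise the error is at most $\Gamma^C\|o_j\|$, and the Gaussian tail of $o_j$ makes this contribution negligible. ∎

From now on we use the unscaled coordinates and fix the random tape. The next two lemmas show that reversing a chain is expensive.

**Lemma 3.** Suppose a word has length $q$, and each of its suffixes has at most $s$ descents. Then, for every integer $r\ge1$, each strictly decreasing subsequence has length at most $q/r+\binom{s-1+r}{r}$.

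*Proof.* Cutting off the end of a word does not increase the number of descents. Neither does restricting to a sub-alphabet and relabeling it in order. At most $q/r$ letters occur more than $r$ times. So it suffices to prove $\ell\le\binom{s-1+r}{r}$ for a word over $\{1,\dots,\ell\}$ that contains a marked subsequence $\ell,\dots,1$ and uses each letter at most $r$ times.

We use induction. If $s=0$, then $\ell=0$. If $r=1$, then every letter is a descent, so $\ell\le s$. Otherwise, let $a$ be the largest letter such that some suffix containing the marked $a$ has $\tau(1)<\dots<\tau(a)$.

Any suffix containing the marked $a+1$ has a descent at $1$. By maximality of $a$, it has another in $\{2,\dots,a+1\}$. Restrict the word to the letters above $a$ and end it at the marked $a+1$. Every suffix of the result has at most $s-1$ descents, so $\ell-a\le\binom{s-2+r}{r}$.

Next, restrict the word to the letters up to $a$, start it at the marked $a$, and delete later copies of $a$. Deleting copies of the top letter creates no descent. Every smaller letter has lost an occurrence, so $a\le\binom{s-2+r}{r-1}$. Pascal's rule completes the induction. ∎

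**Lemma 4.** With probability at least $0.99$, at most $Q/n$ chains receive a valid call at layer $n$, and the number $K$ of reversed chains satisfies, for every integer $A\ge8$,
$$K\le\frac{16AQ}{n\rho}+\frac{96N}{A}.$$

*Proof.* We may assume $Q\le ndN$, since otherwise Theorem 2 is immediate. Fix everything except the keys. Consider any deterministic run of at most $Q$ calls whose starting data do not depend on the keys. A *guess* is a valid call at a layer $t\ge2$ that is not preceded in this run by a valid call on the same chain at layer $t-1$ or $t$.

Until such a call occurs, the key $z_{t-1}$ is conditionally uniform on the grid with at most $Q$ points removed. So each call is a guess with conditional probability at most $2^{1-(w-D)b}$. As $2Q\le2^b$, the probability of at least $i$ guesses is at most $2^{-i\kappa}$.

By (1) and a union bound over starting memories and incoming bits, the following hold together with probability at least $0.99$.

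1. From every joint memory state, the system makes at most $ms-1$ guesses.
2. From every memory state, and with every string of $\lceil wb/4\rceil$ incoming bits, a single worker makes at most $s-1$ guesses.
3. Runs of either kind that start from the initial memory make no guess.

Indeed, the total failure probability is at most $2\cdot2^{-\kappa}+2m\,2^{\lceil wb/4\rceil-\kappa}$.

By statement 3, a chain validly called at layer $n$ has received at least $n$ calls. This proves the first claim.

In a chain's word of valid calls, every descent other than the letter $1$ is a guess. Statement 1 and Lemma 3 therefore give
$$\frac{Kn}2\le\frac Qr+K\binom{ms-1+r}{r}.\tag{2}$$

Now cut each worker's activity into *sessions*, starting a new one after every $\lceil wb/4\rceil$ received bits. At most $12kN$ sessions are not initial. Consider the pairs (session, chain) containing a valid call above layer $n/4$. Each pair contains either a guess or at least $n/4$ calls. So there are at most $12skN+4Q/n$ pairs.

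Each reversed chain has a decreasing subsequence with at least $n/4$ calls above layer $n/4$. Applying Lemma 3 within each pair gives
$$\frac{Kn}4\le\frac Qr+\Big(12skN+\frac{4Q}n\Big)\binom{s-1+r}{r}.\tag{3}$$

For all $s,r\ge1$,
$$\binom{s+Ar}{s}\ge Ar\prod_{i=1}^{s-1}\Big(1+\frac{2r}i\Big)\ge\frac{Ars}2\binom{s-1+r}{r},\tag{4}$$
where the second step uses $(i+2r)/(i+r)\ge(i+2)/(i+1)$.

If $\rho\le A$, the lemma follows from $K\le2Q/n$. Otherwise take $r=\lfloor(\rho-1)/A\rfloor\ge\rho/(2A)$. Since $Ar<\rho$, one of two cases holds.

- If $\binom{ms+Ar}{ms}<n$, then (4) with $ms$ in place of $s$, together with (2), gives $K\le4Q/(nr)$.
- If $k\binom{s+Ar}{s}<n$, then (4) and (3) give $K\le8Q/(nr)+96N/A$. ∎

The next two lemmas show that an unreversed chain reveals little. In both, $V_1,\dots,V_\ell$ are independent Haar rotations of $\mathbb R^D$, with $\ell\ge6$ and $D\ge4$. Let $\lambda_0$ be a fixed unit vector and $\lambda_t=V_t\lambda_{t-1}$.

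A deterministic adaptive procedure takes $q$ steps, where $q$ is bounded. Each step examines one matrix. We assume that **the examined indices never contain a strictly increasing subsequence of length at least $2\ell/3$.** Given any prefix of the transcript, the matrices remain independent. Write $\bar\lambda_t(\tau)$ for the conditional mean of $\lambda_t$ after $\tau$ steps, and $\bar\lambda_t$ for its final value.

**Lemma 5 (Order inequality).** If each step returns one product $V_tu$ or $V_t^\top u$, then
$$\mathbb E\|\bar\lambda_\ell\|^2\le\frac{12\,\mathbb Eq}{\ell D}.$$

*Proof.* Let $P_t$ project onto the subspace on which $V_t$ is known. When its rank exceeds $D/2$, reveal all of $V_t$. This only increases the left side. The final rank is at most $2q_t$, where $q_t$ counts the steps at index $t$.

Conditionally on the transcript, $V_t$ is uniform among rotations with the known restriction. Hence
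$$\bar\lambda_t(\tau)=V_tP_t\bar\lambda_{t-1}(\tau).\tag{5}$$
The conditional covariance $\Sigma_t$ of $\lambda_t$ is block diagonal. One block is $V_tP_t\Sigma_{t-1}P_tV_t^\top$. The other, if present, is isotropic with trace at most $1$ in dimension at least $D/2$. By induction, $\Sigma_t\preceq(2/D)I$ at all times.

We first bound the change in $\bar\lambda_t$ caused by steps at other indices. By (5), the squared increment at such a step is the sum of the squared increments of $\langle u,\bar\lambda_{t-1}\rangle$, over an orthonormal basis $\{u\}$ of the known subspace. Build this basis as the subspace grows. Once $u$ has been added, the martingale $\langle u,\bar\lambda_{t-1}\rangle$ has expected remaining quadratic variation at most $u^\top\Sigma_{t-1}u\le2/D$. Therefore
$$\mathbb E\sum_{\tau\text{ not at }t}\|\bar\lambda_t(\tau)-\bar\lambda_t(\tau-1)\|^2\le4\,\mathbb Eq_t/D.\tag{6}$$

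Let $\tau_{t,i}\in[0,\infty]$ be the first time by which the examined indices at most $t$ contain an increasing subsequence of length at least $t-i$. Then
$$\tau_{t-1,i}\le\tau_{t,i}\le\tau_{t-1,i-1}.$$
So the intervals $[\tau_{t-1,i},\tau_{t,i})$, for $i\ge0$, are disjoint. None contains a step at index $t$, because such a step would extend the subsequence.

The index of each step is known before its answer, so $(\tau_{t,i}-1)_+$ is a stopping time. Put $G(0,i)=0$ and $G(t,i)=\mathbb E\|\bar\lambda_t((\tau_{t,i}-1)_+)\|^2$ for $t\ge1$. By orthogonality of martingale increments, (5), and $\bar\lambda_1(0)=0$,
$$G(t,i)\le G(t-1,i)+\mathbb E\sum_{\tau\ge1,\ \tau_{t-1,i}\le\tau<\tau_{t,i}}\|\bar\lambda_t(\tau)-\bar\lambda_t(\tau-1)\|^2 .$$
Summing over $i$ and $t$ and using (6) gives $\sum_{i\ge0}G(\ell,i)\le4\,\mathbb Eq/D$. For every $0\le i\le\ell/3$ we have $\tau_{\ell,i}=\infty$, and hence $G(\ell,i)=\mathbb E\|\bar\lambda_\ell\|^2$. ∎

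**Lemma 6.** Suppose each step returns an arbitrary $S$-bit function of the examined matrix and the past transcript, and $q\le Q$. Let $J$ be a fixed $D\times p$ matrix with orthonormal columns, and let $\beta=\ell(QS/D^2)^{1/4}$. Then
$$\mathbb E\|J^\top\bar\lambda_\ell\|^2\le C\,\frac pD\Big(\beta+\frac{S\,\mathbb Eq}{\ell pD}\Big).$$

*Proof.* Since $\mathbb E\|J^\top\lambda_\ell\|^2=p/D$, we may assume $0<\beta\le1$. By the chain rule, the transcript has mutual information at most $S\,\mathbb Eq_t$ with $V_t$.

*Step 1: the vectors beyond the increasing run are nearly isotropic.* Let $\mathcal G_t$ be the transcript just before the subsequence $1,\dots,t$ is first completed, or the whole transcript if this never happens. Put $R_t=\mathbb E[\lambda_t\lambda_t^\top\mid\mathcal G_t]$ and $r=\lceil\sqrt{QS}\rceil$. Let $\alpha_t^2$ be the expected sum of the $r$ largest eigenvalues of $R_t$. Then $\alpha_1^2=r/D$.

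Index $t$ is not examined between $\mathcal G_{t-1}$ and $\mathcal G_t$. So, given $\mathcal G_{t-1}$, the matrix $V_t$ is independent of $(\mathcal G_t,\lambda_{t-1})$. Couple it to a Haar rotation $V^0$ by (F2), preserving this independence.

Let $\lambda'$ be the part of $\lambda_{t-1}$ orthogonal to the top $r$ eigenvectors of $R_{t-1}$. Its second moment given $\mathcal G_{t-1}$ is at most $I/r$. Write
$$\lambda_t=V_t(\lambda_{t-1}-\lambda')+V^0\lambda'+(V_t-V^0)\lambda' .$$
For every $\mathcal G_t$-measurable projection $P$, the triangle inequality gives
$$(\mathbb E\|P\lambda_t\|^2)^{1/2}\le\alpha_{t-1}+\sqrt{\mathbb E\operatorname{rank}P/D}+C\sqrt{QS/(rD)}.$$
Taking the top $r$ eigenvectors of $R_t$ gives $\alpha_t\le C\beta$ by induction. Taking the eigenvectors with eigenvalue above $1/D$, and squaring, then gives
$$\mathbb E\operatorname{tr}(R_t-I/D)_+\le C\beta.\tag{7}$$

*Step 2: cut at a rarely examined index.* Choose $t\in[2\ell/3,\ell-1]$ with $\mathbb Eq_{t+1}\le6\,\mathbb Eq/\ell$. Then $\mathcal G_t$ is the whole transcript. Condition on it.

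We have $J^\top\lambda_\ell=X^\top\lambda_t$, where $X=V_{t+1}^\top\cdots V_\ell^\top J$ is independent of $\lambda_t$. Applying (F2) to $V_{t+1}$ couples $X$ to a uniform orthonormal frame. The conditional mean squared distance $\delta^2$ satisfies $\mathbb E\delta^2\le CS\,\mathbb Eq/(\ell D)$.

Let $\bar X$ be the conditional mean of $X$, and let $\Sigma$ be the conditional mean of $(X-\bar X)(X-\bar X)^\top$. Put $H=(I-DR_t)_+$, so that $0\preceq H\preceq I$ and $\operatorname{tr}H=D\operatorname{tr}(R_t-I/D)_+$. The coupling gives
$$\operatorname{tr}\Sigma\ge p-\delta^2,\qquad \operatorname{tr}(\Sigma H)\le2(p/D)\operatorname{tr}H+2\delta^2 .$$
The total conditional variance of $X^\top\lambda_t$ is therefore at least
$$\operatorname{tr}(\Sigma R_t)\ge\frac{\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma H)}D\ge\frac{p-3\delta^2-2p\operatorname{tr}(R_t-I/D)_+}{D}.$$
Subtract its expectation from $p/D$ and apply (7). ∎

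We next separate the stages. Let $\mathcal M_j$ be the model obtained by setting $\chi_j\equiv0$ and $\theta_i\equiv0$ for all $i\ge j$. Let $\mathcal M_{T+1}$ be the true model. The formulas in Appendix A show two things.

- $\mathcal M_j$ depends only on the data of the stages before $j$ and on the chains of stage $j$. In particular, it does not depend on $u_j$.
- $\mathcal M_j$ agrees with the true model near any $x$ with $\|y-a_j\|>1/2$ and $\theta_i<1$ for all $i\ge j$.

The *ideal run* keeps a counter $j$, initially $1$. At each call it increases $j$ as long as $j\le T$ and $\|y-a_j\|\le1/2$. It then answers using $\mathcal M_j$.

Stage $j$ consists of the $Q_j$ calls answered using $\mathcal M_j$. Suppose these calls reverse $K_j$ chains of stage $j$, and validly call $H_j$ such chains at layer $n$. Put $d'=d$ in case (a) and $d'=d/(s^2b)$ in case (b). Define the cost of the stage as
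$$W_j=K_j+(Q_j/n+H_j)/d'.$$

**Lemma 7.** Let $Q\le ndN$. There is an absolute constant $\delta_0>0$ such that, for each $j$, with probability at most $1/20$ the instance is regular and the counter passes $j$ with $W_j\le\delta_0B$.

*Proof.* Condition on all keys and on the data of the earlier stages. This fixes the memory at the start of stage $j$, if that stage is reached. Continue the algorithm against $\mathcal M_j$, ignoring the counter, and stop before any call that would make $W_j>\delta_0B$. Let $Z$ be the resulting sequence of memory states.

Write $v=v_j$. Index the at most $Q$ chains of this stage by $i$, and put $\hat\xi_i=\mathbb E[\xi_i\mid Z,v]$.

*Step 1: reduction to single chains.* The law of $Z$ depends on $v$ only through the Gaussian vectors $Y_i=v+\sqrt B\xi_i$. Hence
$$\nabla_v\log\mathbb P(Z\mid v)=\frac p{\sqrt B}\sum_i\hat\xi_i .$$
Given $v$, the chains are independent, and each call depends on at most one of them. So each call changes at most one conditional mean, and the martingales leading to the $\hat\xi_i$ are orthogonal. Applying (F1) to the posterior of $v$ gives
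$$I(v;Z)\le\frac p{2B}\sum_i\mathbb E\|\hat\xi_i\|^2.\tag{8}$$

*Step 2: one chain.* Let $\mathcal H_i$ be the event that chain $i$ is validly called at layer $n$. Before that call, nothing depends on $\tilde\xi_i$. Thus $\mathcal H_i$ is independent of $\xi_i$ given $v$, and $\hat\xi_i=0$ outside $\mathcal H_i$. The component of $\hat\xi_i$ along $v$ therefore contributes at most $\mathbb P(\mathcal H_i)/p$.

For the orthogonal component, the event $\mathcal R_i$ that the chain is reversed contributes at most $\mathbb E[\|\xi_i\|^2\mathbf 1_{\mathcal R_i}]$. Outside $\mathcal R_i$, the sequence $Z$ equals its version stopped just before chain $i$ becomes reversed. It remains to bound the conditional mean given this stopped sequence.

Condition further on the other chains, on $e_i=M_i\tilde\xi_i$, and on the vectors $U_t\cdots U_2Jv$ for all $t$. By Jensen's inequality, this can only increase the expected squared conditional mean. The vector $e_i$ is independent of the rotations. On the orthogonal complements of the vectors $U_t\cdots U_2Jv$, the rotations therefore remain independent Haar elements of $SO(D-1)$.

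The vector $o_i=M_iJv+\sqrt Be_i$ is now known, and $\xi_i=J^\top U_2^\top\cdots U_{n-1}^\top e_i$. Take $V_t$ to be the restriction of $U_{n-t}^\top$, and $\ell=n-2$. Since $n/2\le2\ell/3$, the stopped run satisfies the hypothesis of Lemmas 5 and 6.

In case (a), a valid call requires at most three products, and Lemma 5 applies. In case (b), only the caller's new $S$-bit memory survives a call, and Lemma 6 applies with $S/D\le2s^2b$. Let $q_i$ count the valid calls on chain $i$, and put $\beta=0$ in case (a). Then
$$\mathbb E\|\hat\xi_i\|^2\le C\,\mathbb E\Big[\Xi_i\Big(\mathbf 1_{\mathcal R_i}+\frac{q_i/n+\mathbf 1_{\mathcal H_i}}{d'}+\beta\Big)\Big],\qquad \Xi_i=1+\|\xi_i\|^2+\frac pD\|e_i\|^2 .$$

*Step 3: summation.* Chi-square tails and $p\ge\log Q$ give $\mathbb E\max_i\Xi_i\le C$. In case (b), the width condition gives $Q\beta\le\delta_0$. Summing over $i$ and using $W_j\le\delta_0B$ in (8), we obtain $I(v;Z)\le C\delta_0p$.

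On the event in the lemma, one of the at most $Q$ call points determined by $Z$ has $\|y-a_j\|\le1/2$. By regularity, this point has $\|y\|\le3$ and $\langle y,v\rangle\ge1/4$. If $v$ were independent of $Z$, such a point would exist with probability at most $Qe^{-p/288}$. By (F3), the probability in question is at most
$$\frac{C\delta_0p+\log2}{p/288-\log Q}.$$
This is at most $1/20$ when $\delta_0$ is small and $C_0$ is large. ∎

### B.3 Proof of Theorem 1

*Resources.* Forward mode uses $nd$ calls per gradient and no communication.

In the other branch, there are $k'=\lceil n/\binom{s+\rho}{\rho}\rceil\le k$ segments. Since
$$n\le\binom{ms+\rho}{\rho}\le\binom{s+\rho}{\rho}\binom{(m-1)s+\rho}{\rho},$$
both levels of Rev can run with $r=\rho$. A gradient therefore takes at most $(2\rho+1)n$ calls.

The upper level fills $k'-1$ slots, each with at most one fetch and one store. It also fetches $k'-1$ nonzero starting states for backpropagation. So at most $3(k-1)wb$ bits are sent per gradient.

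Worker 1 holds a starting state, $s$ slots, a cotangent, $x$, $G$, and a $b$-bit counter for the fixed schedule. The other workers hold less.

*Convergence.* Stop the analysis if $\|x\|$ exceeds $2^{b/8}$. By Assumption 3, and including the rounding of $x$, an update has the form $x^+=x-\alpha(\nabla F+e)$ with $\mathbb E\|e\|^2\le\epsilon^2/100$. Smoothness gives
$$\mathbb Ef(x^+)\le f(x)-\frac\alpha2\|\nabla f(x)\|^2+\frac{\alpha\epsilon^2}{200}+L\alpha^2\big(\|\nabla f(x)\|^2+\sigma^2+\epsilon^2\big)\le f(x)-\frac\alpha4\|\nabla f(x)\|^2+\frac{\alpha\epsilon^2}{100}.$$
Count iterates after stopping as zero. The expected average of $\|\nabla f\|^2$ is then at most $4\Delta/(\alpha N)+\epsilon^2/25\le0.08\,\epsilon^2$.

The expected path length is at most $\alpha N(\sigma+\epsilon)\le2^{b/8}/100$, so stopping has probability at most $0.01$. Markov's inequality gives success probability at least $0.9$. ∎

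### B.4 Proof of Theorem 2

Suppose $Q<c_0Nn\min\{d',\rho\}$.

While the counter of the ideal run is at most $i$, the run does not depend on $u_i$. By concentration on the sphere, the probability that, for some $i$, a call or output formed during this time has $\theta_i\ge1$ is at most
$$(Q+1)\,T\exp\big(-\nu/(2(R_0+1)^2)\big)\le0.01 .$$
Outside this event, the ideal and true runs coincide. By Lemma 2, success on a regular instance then requires the counter to pass all $T$ stages.

If the conclusion of Lemma 4 also holds, then
$$\sum_jW_j\le K+\frac{2Q}{nd'}\le\Big(16Ac_0+\frac{96}A+2c_0\Big)N\le\frac{\delta_0TB}2 .$$
The last step uses $N\le CTB$, with $A$ chosen large and then $c_0$ chosen small.

Success therefore requires at least $T/2$ stages to be passed with $W_j\le\delta_0B$. By Lemma 7 and Markov's inequality, the probability that this happens and the instance is regular is at most $0.1$.

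Altogether, the probability that the instance is regular and the algorithm succeeds is at most $0.12$. This holds for every random tape, and hence on average over the tape. The instance is regular with probability at least $0.99$, so some admissible instance has success probability below $2/3$. This contradiction proves both parts. ∎
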